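# The Price of EFX in Symmetric Multigraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a symmetric multigraph, vertices are agents with additive utilities, and edges and self-loops are goods. Each good is worth its weight to its endpoints and nothing to anyone else. Such a multigraph may have no EFX orientation, so fairness can force goods to be wasted on agents who do not value them. We determine how much. Every symmetric multigraph, with arbitrary non-negative weights and multiplicities, has a complete EFX allocation that wastes at most one third of the total weight, and one can be found in polynomial time. The fraction is optimal, by Hsu's two-vertex example with self-loops. It is also NP-hard, again using self-loops, to distinguish instances that need no waste from instances that must waste almost one third. Thus, in this model, the utilitarian price of EFX is exactly $3/2$. Unless P = NP, the best polynomial-time approximation ratio for maximizing welfare subject to EFX is exactly $2/3$.

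## 1 Introduction

A division of indivisible goods should be fair, and it should put goods in the hands of agents who want them. A leading notion of fairness is envy-freeness up to any good (EFX) [6, 15]. It tolerates envy only if the envy disappears whichever single good is removed from the envied bundle.

The tension between these two aims is especially clear in the graphical model of Christodoulou et al. [8], where agents are vertices and each good is an edge valued only by its endpoints. The allocations that waste nothing are the *orientations*. Complete EFX allocations exist for simple graphs [8] and symmetric multigraphs [11]. Afshinmehr et al. [1] recently proved that they exist for all multigraphs with cancelable utilities. EFX orientations, however, may fail to exist, and deciding their existence is NP-complete [8].

Hsu [9] studied this failure in symmetric multigraphs with self-loops and two edge weights. He showed that an EFX orientation exists unless the heavy edges of some heavy component form a *non-trivial odd multitree* (NTOM), and that an NTOM on two vertices can already rule one out. This leaves open how much efficiency such obstructions cost, with two weights or with arbitrarily many.

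### 1.1 Our Contribution

We answer this question for all symmetric multigraphs with self-loops. Call an edge *wasted* if it is not given to one of its endpoints, and let $W$ be the total weight of the edges. Every orientation has social welfare $W$, which is optimal. The welfare of any other allocation is $W$ minus the wasted weight.

Our first result turns the NP-hardness of EFX orientation into a constant gap.

**Theorem 1.** *For every fixed $\varepsilon>0$, it is NP-hard to distinguish between the following cases for a symmetric multigraph $G$ with self-loops:*

1. *$G$ has an EFX orientation;*
2. *every EFX allocation of $G$, complete or partial, wastes more than $(1/3-\varepsilon)W$.*

*This holds even without parallel edges and with polynomially bounded integer weights.*

The fraction $1/3$ comes from the two-vertex NTOM in Figure 1 of [9], a form of an example of Plaut and Roughgarden [15].

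**Observation 2.** *For every $q\ge1$, there is a symmetric multigraph with self-loops and $W=3q+1$ in which every EFX allocation wastes at least $q$.*

*Proof.* Join two vertices by an edge of weight $q+1$, and give each of them $q$ self-loops of weight $1$. Whoever receives the heavy edge is envied and can receive nothing else, so its self-loops are wasted. ∎

Our main result is that no symmetric multigraph is worse than this example.

**Theorem 3.** *Every symmetric multigraph, with self-loops allowed and arbitrary non-negative weights, has a complete EFX allocation that wastes at most $W/3$. Such an allocation can be found in polynomial time.*

The *price of EFX* is the supremum of the ratio between the optimal welfare and the best welfare of an EFX allocation. By Observation 2 and Theorem 3, it equals $3/2$ in this model. By Theorem 1, the approximation ratio $2/3$ of our algorithm cannot be improved by any constant unless P = NP, even on instances that have an EFX orientation.

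### 1.2 Related Work

The closest result is due to Misra and Sethia [14]. They showed that the price of EFX on graphs is $1$ for binary utilities and unbounded for asymmetric utilities with three values. Symmetry therefore cannot be dropped from Theorem 3. For general additive utilities the price is $\Theta(n)$, with partial allocations allowed [4]. For restricted additive chores it is $2$ [12].

The donation algorithm of Caragiannis, Gravin and Huang [5] leaves each agent at least half of its utility in a maximum Nash welfare allocation. In our setting, this gives a *partial* EFX allocation that wastes at most $W/2$. We know of no earlier constant bound for complete allocations. Further results on the complexity of EFX orientations appear in [2, 3, 10], and [10] also studies minimizing the *number* of unoriented edges.

We borrow several techniques:

- splitting the edges between two vertices into two balanced parts [1, 2];
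- keeping each bundle among the edges between one pair of vertices [11];
- taking minimal envied sets and passing bundles along envy paths [7];
- letting an envied vertex trade its bundle for its unallocated edges, and placing leftovers on an unenvied vertex [8].

Lemma 6 is close in spirit to the support pairs of [1]. Our additions are a two-colouring that decides which vertices may be envied, and a way of completing the allocation that preserves the resulting bound on waste.

### 1.3 Organization

Section 2 fixes notation. Sections 3 and 4 prove Theorems 1 and 3, respectively. Section 5 poses an open problem.

## 2 Preliminaries

### 2.1 The Multigraph Model

A *symmetric multigraph* $G=(V,E)$ has $n$ vertices and $m$ edges, which may be parallel edges or self-loops. Each edge $g$ has a weight $w(g)\ge0$, taken to be rational in algorithmic statements. We write $w(X)$ for the weight of a set $X$ of edges, and $w^-(X)$ for its weight after a lightest edge is removed.

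The utility $u_i(X)$ is the weight of the edges of $X$ incident to $i$. We call these the edges that $i$ *sees* in $X$. The self-loops at $i$ have total weight $\ell_i$, and $\ell(A)=\sum_{i\in A}\ell_i$.

For $i\ne j$, the set $E_{ij}$ of all edges between $i$ and $j$ is called a *link* if it is nonempty. We reserve the letter $e$ for links. Order the edges of each link by non-increasing weight. For $0\le t<w(e)$, let $Z_e(t)$ be the shortest prefix of $e$ of weight greater than $t$. Then $w^-(Z_e(t))\le t$.

Dealing the edges of $e$ in this order, each to the lighter of two piles, splits $e$ into a *large part* $L_e$ and a *small part* $S_e$ with
$$w^-(L_e)\le w(S_e)\le w(L_e).$$

### 2.2 Fair Allocations

A *partial allocation* $\pi$ gives disjoint bundles $\pi_i\subseteq E$ to the vertices. It is *complete* if every edge is allocated. It is a *(partial) orientation* if every allocated edge goes to one of its endpoints. Unallocated edges count as wasted.

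Vertex $i$ *envies* $j$ if $u_i(\pi_j)>u_i(\pi_i)$. It *strongly envies* $j$ if $u_i(\pi_j\setminus\{g\})>u_i(\pi_i)$ for some $g\in\pi_j$, where $g$ may be worthless to $i$. A partial allocation without strong envy is *EFX*.

Suppose that all weights are positive and that $i$ envies $j$ in a partial EFX orientation. Then $\pi_j\subseteq E_{ij}$, and $i$ has smaller utility than $j$. Hence every envied vertex has a unique envier, and is reached by a unique envy path from an unenvied vertex.

## 3 Proof of NP-Hardness

*Proof of Theorem 1.* Assume $\varepsilon<1$. Given a 3-SAT formula, let $d$ be one more than the number of clauses. Create a vertex for each literal and each clause, and two more vertices $a,b$. Add the following edges:

- a *variable edge* of weight $d$ between each pair of opposite literals;
- an edge of weight $1$ between each clause and each of its literals;
- a self-loop of weight $d-k$ at each literal that occurs in $k$ clauses;
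- *spokes* from $a$, of weight $d$ to each literal and of weight $1$ to each clause.

Let $M$ be the total weight so far, and let $B$ be the weight of the spokes. Put $\alpha=\lceil M/\varepsilon\rceil$. Add an edge $ab$ of weight $\alpha$, a self-loop of weight $\alpha-B$ at $a$, and a self-loop of weight $\alpha-1$ at $b$.

Suppose that the formula is satisfiable. Give every vertex its self-loop, give the spokes to $a$, and give $ab$ to $b$. True literals take their variable edges, false literals take their edges to clauses, and clauses take their edges to true literals. The utility of each vertex is at least the weight of each link at it, so this orientation is envy-free.

Conversely, suppose that a partial EFX allocation wastes less than $\alpha-B$. Then neither $ab$ nor the self-loops at $a,b$ are wasted. If $a$ held $ab$, then $b$ would strongly envy $a$. So $b$ holds $ab$ together with its self-loop. Therefore $a$ needs utility $\alpha$, and holds its self-loop and every spoke. It follows that every literal has utility at least $d$, and every clause has utility at least $1$.

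A literal that does not hold its variable edge must then hold all of its edges to clauses. So every clause holds an edge to a literal that holds its variable edge. Making these literals true satisfies the formula.

Finally, $W\le3\alpha+M$ and $B\le M$ give $\alpha-B>(1/3-\varepsilon)W$. ∎

## 4 EFX Allocations with Little Waste

Until Section 4.2, all weights are positive. A *solution* is a complete EFX allocation that wastes at most $W/3$.

### 4.1 Technical Lemmas

The proof has three stages. We first reduce the bound on waste to a condition on self-loops (Lemma 4). We then reserve a bundle for each vertex, so that the envied vertices carry at most half of the self-loop weight (Lemma 5). Finally, we allocate the remaining edges (Lemmas 6–9).

Given a partial allocation $\pi$, let $x_i$ be the weight of the wasted edges at $i$ that are not self-loops. The *surplus* of $i$ is
$$\sigma_i=u_i(\pi_i)-\ell_i-x_i.$$
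It is non-negative when the self-loops and wasted edges at $i$ together weigh at most $u_i(\pi_i)$. In particular, this is so if $i$ holds its self-loops and holds at least as much of each incident link as is wasted.

**Lemma 4.** *If every wasted self-loop is at a vertex of $A$, then*
$$W-3\,\mathrm{waste}(\pi)\ \ge\ \sum_i\sigma_i+\ell(V)-2\ell(A).$$

*Proof.* The left side equals $\sum_iu_i(\pi_i)-2\,\mathrm{waste}(\pi)$. An edge that is not a self-loop has two endpoints, so $2\,\mathrm{waste}(\pi)\le\sum_ix_i+2\ell(A)$. ∎

A *claim system* gives each vertex $i$ a *claim* $C_i$, whose weight $t_i$ is the *level* of $i$. The claim is of one of two kinds:

- the set of self-loops at $i$, which may be empty;
- a subset of a link $e_i$ at $i$, equal either to $L_{e_i}$ or to a prefix of weight at least $w(L_{e_i})$.

In the second case, the other endpoint $h(i)$ of $e_i$ is the *hub* of $i$, and $R_i=e_i\setminus C_i$ is the *remainder* of $i$. Note that $w(R_i)\le w(S_{e_i})\le t_i$. Different vertices must use different links. A link that nobody uses is *unclaimed*.

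A vertex $i$ is *bound* if it has a hub and $t_{h(i)}<t_i$. We then call $i$ a *child* of $h(i)$. All other vertices are *sources*. The child relation forms a forest rooted at the sources. For a source $s$ with a hub, let $\mathrm{next}(s)$ be the root of the tree containing $h(s)$. We call $s$ *blocked* if $h(s)$ is bound and $R_s\ne\emptyset$.

Let $\tau_i$ be the largest value of $w(L_e)$ over the links $e$ at $i$.

**Lemma 5.** *In polynomial time, one can find a set $N$ with $\ell(N)\le\ell(V)/2$ and a claim system with the following properties.*

- **(C1)** *Every bound vertex $y$ lies in $N$ and has $t_y\ge\tau_y$. Every link $e$ has an endpoint of level at least $w(L_e)$.*
- **(C2)** *Every bound vertex $y$ is labelled* plain *or* raised. *If $y$ is plain, then $C_y=L_{e_y}$ and $h(y)$ is a source. If $y$ is raised, then $t_{h(y)}\ge\max\{w(L_{e_y}),w^-(C_y)\}$, and some link $e'_y\ne e_y$ at $y$ has weight at least $\max\{\tau_y,w^-(C_y)\}$.*
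- **(C3)** *Every source $s$ has $\ell_s\le t_s$.*
- **(C4)** *Both endpoints of an unclaimed link $e$ have level at least $w(L_e)$. If one of them is bound, both have level at least $w(e)$.*
- **(C5)** *If $s$ is blocked, then $w(e_s)>t_{h(s)}$, and $Z_s:=Z_{e_s}(t_{h(s)})$ satisfies $w^-(Z_s)\le t_s$.*
- **(C6)** *No cycle of $\mathrm{next}$, even of length one, consists only of blocked sources.*
- **(C7)** *Every raised vertex is the hub of some vertex.*

*Proof.* Rank the links by $w(L_e)$, breaking ties in a fixed way. The *top link* of a vertex is its highest-ranked link. Two vertices with the same top link form a *core pair*. The *second link* of a vertex in a core pair is its highest-ranked link that is nobody's top link, if it has one.

The core pairs form a matching. So do the pairs of vertices with the same second link. A union of two matchings is bipartite, so the vertices in core pairs can be divided into two classes that separate all pairs of both kinds.

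For a class $U$, let $N_U$ be the set of vertices whose top link leads to a vertex of $U$. The two sets $N_U$ are disjoint. We can therefore choose $U$ so that $N=N_U$ has $\ell(N)\le\ell(V)/2$.

Each vertex outside $U$ claims the large part of its top link, and each vertex of $U$ claims the large part of its second link. A vertex without the required link claims its self-loops. By the choice of classes, no link is used twice.

The inequality $t_i<w(L_e)$ for a link $e$ at $i$ is now possible only if $i\in U$ and $e$ is a top link. No top link has both endpoints in $U$. Hence every bound vertex lies outside $U$ and claims its top link, which leads to $U$. Labelling the bound vertices plain gives (C1) and (C2).

We now repeatedly apply the first of the following moves that is possible. A vertex that makes a new claim gives up its old one.

1. A source $s$ with $\ell_s>t_s$ claims its self-loops.
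2. An endpoint $i$ of an unclaimed link $e$ with $t_i<w(L_e)$ claims $L_e$.
3. Suppose that $e=E_{ij}$ is unclaimed and has a bound endpoint, with $t_i\le t_j$ and $t_i<w(e)$. Let $Z=Z_e(t_i)$. If $w(Z)\le t_j$, then $i$ claims $Z$. Otherwise a bound endpoint claims $Z$ and is labelled raised.
4. If a prefix $A$ of $e_i$ has $t_i<w(A)\le t_{h(i)}$, then $i$ claims $A$.
5. Take a cycle of $\mathrm{next}$ consisting of blocked sources. Simultaneously for each $s$ on it, $h(s)$ claims $Z_s$, and every earlier vertex on the tree path from $\mathrm{next}(s)$ to $h(s)$ takes over the claim of its successor. The vertex $h(s)$ is labelled raised if it is still bound.
6. A raised vertex $y$ that is nobody's hub claims all of $e'_y$.

When move 4 is impossible, (C5) holds, so move 5 is well defined.

Moves 1–5 only increase levels, and they leave every source a source. Suppose that a vertex $y$ is labelled raised upon claiming a set $Z$. Its previous link serves as $e'_y$, because its previous level was at least $\max\{\tau_y,w^-(Z)\}$. Its new hub has the level required by (C2). In move 3 this holds because move 2 is impossible, and in move 5 it holds by (C5).

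In move 6, the link $e'_y$ is unclaimed and move 3 is impossible, so $y$ becomes a source. Its level stays at least $\tau_y$, and no other vertex is affected because $y$ is nobody's hub. Thus all moves preserve (C1) and (C2).

Move 6 occurs at most $n$ times. Every other move strictly increases some level, and levels take at most $2m+n$ values. So the process stops after polynomially many moves, and (C3)–(C7) then hold. ∎

Fix this set $N$ and this claim system. By Lemma 4, a complete EFX allocation is a solution whenever all surpluses are non-negative and self-loops are wasted only at $N$. The next lemma gives conditions under which one vertex $p$ can accept all leftover edges.

**Lemma 6.** *Let $\pi$ be a partial EFX orientation and let $p$ be an unenvied vertex. Suppose that the following hold.*

- **(E1)** *Every envied vertex lies in $N$ and holds at least half of the weight of the link to its envier.*
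- **(E2)** *If a link has unoriented edges, they weigh no more than the utility of either endpoint. At most one endpoint holds edges of that link, and if one does, it holds at least as much weight as is unoriented.*
- **(E3)** *Each $j\ne p$ either holds at least as much of $E_{pj}$ as $p$ does, or is unenvied and holds no edge of a link that has both unoriented edges and an envied endpoint.*

*Then a solution can be found in polynomial time.*

*Proof.* Let $F$ denote the current set of unoriented edges. We apply two operations for as long as possible.

(a) An unenvied vertex takes its unoriented self-loops. If it is not $p$, it may also take the unoriented edges of an incident link in which it holds nothing. By (E2), it stays unenvied, and the hypotheses persist.

(b) Suppose that an envied vertex $y$ has $u_y(\pi_p\cup F)>u_y(\pi_y)$. Let $r=y_0,y_1,\dots,y_k=y$ be its envy path. For each $a\ge1$, pass the bundle of $y_a$ to $y_{a-1}$. Pass the edges of $E_{ry_1}$ that $r$ previously held to $y_1$, and give $y$ all edges of $F$ at $y$.

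By (E3), $y$ saw edges in $\pi_p$ only if $p$ was its envier. So every vertex on the path gains utility. Each $y_a$ now sees only its old bundle at its predecessor, and the predecessor holds at least half of their link. Any other vertex sees at $y$ only the previously unoriented edges of one link. Hence nobody on the path is envied, and EFX, (E1) and (E2) persist.

The division of a link at $p$ changes in favour of $p$ only if $p=r$, and then $y_1$ satisfies the second alternative of (E3). Neither operation destroys that alternative. So (E3) persists too.

Each operation orients an edge or reduces the number of envied vertices. When neither applies, give $F$ to $p$. No envied vertex envies $p$, and each has non-negative surplus.

Let $j\ne p$ be unenvied. Since (a) did not apply, $j$ holds its self-loops and at least as much of each incident link as $F$ contains. So $\sigma_j\ge0$, and under the first alternative of (E3), $j$ does not envy $p$. If that alternative fails, then the second alternative and the exhaustion of (a) show that $F$ had no edge at $j$. Again $j$ does not envy $p$. Nothing at $p$ is wasted, so we have a solution. ∎

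The *base orientation* is defined as follows:

- each vertex receives its claim;
- each source receives its self-loops and the remainder of every vertex whose hub it is;
- each unclaimed link between two sources is split, with the large part going to the *favoured* endpoint and the small part to the other.

We may choose the favoured endpoints freely.

In the base orientation, a vertex $i$ sees weight at most $t_i$ in every other bundle, except those of its children. By (C2), utility $t_i$ prevents strong envy toward a raised child. Utility $w(R_y)$ prevents strong envy toward a plain child $y$. So the base orientation is EFX. Moreover, as long as all vertices retain these utilities, only bundles that gain edges need to be checked.

Let $r=y_0,y_1,\dots,y_k=y$ be the tree path to a bound vertex $y$. To *shift to $y$* is to pass each claim $C_{y_a}$, for $a\ge1$, to $y_{a-1}$, and to make $R_{y_1}$ unallocated. Afterwards, $y_0,\dots,y_{k-1}$ have utility above their levels. The moved claims cause no envy, provided that $y$ is given utility at least $t_y$. From here on, claims, levels and hubs always refer to the fixed claim system.

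For a bound vertex $y$, let $F_y$ be the set of edges at $y$ that lie in no claim. Let $r$ be the root of its tree. Put $r^*=\mathrm{next}(r)$ if $r$ is blocked, and $r^*=r$ otherwise. Let $F_y^+=F_y\cup C_{r^*}$ if $h(r^*)=y$, and let $F_y^+=F_y$ otherwise.

**Lemma 7.** *If $w(F_y^+)>t_y$ for some bound vertex $y$, then a solution can be found in polynomial time.*

*Proof.* If $h(r^*)=y$, then $r^*$ is not blocked by (C6), so $C_{r^*}$ is an entire link.

Take the base orientation with $r$ favoured nowhere. Shift to $y$ and give it $F_y^+$. If $r$ has a hub and still holds $C_r$, proceed as follows.

- If $h(r)$ is a source, then $r$ and $h(r)$ exchange $C_r$ and $R_r$.
- If $h(r)$ is bound and $r$ is not blocked, make the entire link $C_r$ unoriented.
- If $r$ is blocked, then $h(r)$ lies in another tree by (C6). Shift to $h(r)$, give it $Z_r$, and leave the rest of $e_r$ unoriented.

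We check the hypotheses of Lemma 6 with $p=h(y)$. Every vertex has utility at least its level. In the bundle of $y$, the vertex $p$ sees $R_y$. Any other vertex sees at most an unclaimed link, its own remainder, or its own claim. So $y$ is unenvied. Every envied vertex is bound and holds exactly its claim or $Z_r$. By (C2) and (C5), the orientation is EFX and satisfies (E1).

A link $e$ with unoriented edges is of one of two kinds. It may be entirely unoriented, in which case it weighs at most both levels. Otherwise one endpoint holds weight at least $w(L_e)$, the rest is unoriented, and both endpoints have utility at least $w(L_e)$. This gives (E2).

No edge at $y$ is unoriented. If $p\ne r$, then $p$ holds only $C_y$. If $p=r$, then in each of its other links it holds at most a remainder or a small part, and the other endpoint holds the rest. This gives (E3). ∎

From now on, assume that $w(F_y^+)\le t_y$ for every bound vertex $y$. Extend the base orientation to $\pi^0$ by giving each unclaimed link between a source and a bound vertex to the source. By (C4), $\pi^0$ is EFX and its sources are unenvied.

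Write $T_i=u_i(\pi_i^0)$, and let $\Gamma$ be the set of edges that $\pi^0$ leaves unallocated. A source $s$ sees edges of $\Gamma$ only if it is blocked, and then it sees exactly $R_s$. We use two facts throughout.

- **(A)** A bound vertex $y$ with utility at least $t_y$ does not envy a bundle in which it sees only edges of $F_y^+$. Its surplus is non-negative if all wasted edges at $y$ lie in $F_y$.
- **(B)** Adding edges of $\Gamma$ to a source $d$ can cause envy only from $h(d)$, provided that $d$ is not favoured over a blocked source whose remainder it receives.

Fact (B) follows from (A) for bound vertices. A source $s\ne h(d)$ that sees an added edge holds at least as much as $d$ of every link at $s$, so it is not envious either.

All surpluses in $\pi^0$ are non-negative, so $\pi^0$ wastes at most $W/3$. Call two sources $r,r'$ a *crossing pair* if they form a cycle of $\mathrm{next}$, both hubs are bound, and neither source is blocked.

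**Lemma 8.** *If some source has no hub, or if there is no crossing pair, then a solution can be found in polynomial time.*

*Proof.* If a source has no hub, favour it nowhere and give it $\Gamma$. Otherwise $\mathrm{next}$ has a cycle $s_1,\dots,s_k$. Let $z_a=h(s_a)$. These hubs lie in distinct trees.

*Case 1: $k=1$, or $k=2$ with both hubs bound.* If $k=1$, then $s_1$ is not blocked by (C6). If $k=2$, we may assume that $s_2$ is blocked. In both cases $C_{s_1}\subseteq F_{z_1}^+$. Favour $s_1$ nowhere and give it $\Gamma$. By (A) and (B), this is a solution.

*Case 2: $k\ge3$.* Give $s_2$ the edges of $\Gamma$ at $z_1$ but not at $z_2$. Give $s_3$ those at $z_2$ but not at $z_3$. Give $s_1$ the rest. No recipient gets an edge at its hub.

The remainders of $s_1,s_2,s_3$, if they lie in $\Gamma$, go to $s_2,s_3,s_1$, respectively. No two sources receive each other's remainders. We can therefore favour every blocked source over the recipient of its remainder, and (B) applies.

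*Case 3: $k=2$ and one hub is a source.* Name the two sources $r,x$ so that $h(r)=x$. They use different links, so $y=h(x)$ is a bound vertex in the tree of $r$. Let $y_1$ be the child of $r$ on the path to $y$. Favour $r$ and $x$ nowhere.

If $t_r+w(R_x)\le T_x$, give $\Gamma$ to $r$. If $T_r\ge t_{y_1}$, give $R_x$ to $y_1$ and the rest of $\Gamma$ to $r$. In either case no recipient is envied. So assume that
$$t_r+w(R_x)>T_x\qquad\text{and}\qquad T_r<t_{y_1}.$$
In particular, $x$ is blocked. Let $R=e_x\setminus Z_x$, which is lighter than $R_x$. Let $D=T_x-t_x-w(R_r)$ be the weight that $x$ holds outside $e_x$ and $e_r$.

Suppose first that $t_r+D+w(R)<t_x$. Then
$$w(Z_x)=t_x+w(R_x)-w(R)>t_x+T_x-t_r-w(R)>T_x.$$
Let $x$ hold only $Z_x$, and give $r$ every other edge of $\pi_x^0\cup\Gamma$. By (C5), $y$ does not strongly envy $x$.

At $r$, the vertex $x$ sees weight $t_r+w(R_r)+D+w(R)<T_x$. Every other source holds at least as much of each of its links as $r$ does. Fact (A) handles the bound vertices, with $R$ replacing $R_x$ for $y$. No utility has decreased, so this is a solution.

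Suppose instead that $t_r+D+w(R)\ge t_x$. Shift to $y$ and give it $Z_x$. Let $r$ and $x$ exchange $C_r$ and $R_r$, and give $x$ the set $R$ and all unallocated edges. Then $x$ has utility at least $t_x$, so it does not strongly envy $y$.

At $x$, the vertex $r$ sees $C_r\cup R_{y_1}$, of weight at most $T_r<t_{y_1}$. The other sources and the bound vertices are handled as before. All surpluses are non-negative, and self-loops are wasted only at bound vertices, so this is a solution. ∎

A crossing pair is the only situation in which we may have to waste the self-loops of a source. We pay for them with surplus.

**Lemma 9.** *If every source has a hub and $r,r'$ is a crossing pair, then a solution can be found in polynomial time.*

*Proof.* Let $z=h(r)$ and $z'=h(r')$, so that $z$ is in the tree of $r'$ and $z'$ is in the tree of $r$. The claims $C_r$ and $C_{r'}$ are entire links. Let $Q=E_{zz'}\subseteq\Gamma$. Let $y_1$ be the child of $r$ on the path to $z'$, and let $y'_1$ be the child of $r'$ on the path to $z$.

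In the *standard placement*, all other sources are favoured over $r$ and $r'$. The edges of $\Gamma\setminus Q$ at $z$ go to $r'$, and the rest of $\Gamma\setminus Q$ goes to $r$. By (B), this creates no envy.

We are done if $Q$ can then be added to $r$ or $r'$ without causing envy. We are also done if some source has a hub outside $\{z,z'\}$, since that source can take $Q$. So assume that every source has hub $z$ or $z'$, and that
$$t_r+w(Q)>t_z,\qquad t_{r'}+w(Q)>t_{z'}.\tag{1}$$

By (C7), a raised vertex other than $z,z'$ has a child, and by (C2) that child is raised. Hence every raised vertex lies on the path from $r$ to $z'$ or on the path from $r'$ to $z$. In particular, $z$ and $z'$ have no children.

**Step 1: the case of exactly two sources.** Assume that $t_r\le t_{r'}$. If $T_r\ge t_{y_1}$ for some choice of the favoured endpoint of $E_{rr'}$, complete the standard placement by giving $Q$ to $y_1$. The same applies to $r'$. So assume that $T_r<t_{y_1}$ and $T_{r'}<t_{y'_1}$ for both choices, and favour $r'$.

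Shift to $z'$, and let $r$ keep only $C_{y_1}$. Give $z'$ the sets $\Gamma\setminus Q$ and $\pi_r^0\setminus C_r$. Then finish in one of two ways.

- (i) If $w(Q)\ge t_{r'}$, give $Q$ to $z'$ and $C_r$ to $r'$.
- (ii) Otherwise, also shift to $z$. Give $C_r\cup Q$ to $z$, and give $C_{r'}\cup R_{y'_1}$ to $z'$.

We check each vertex.

- The vertex $z'$ holds $F_{z'}\setminus Q$ and the heavier of $Q$ and $C_{r'}$. It can envy only the holder of $C_{z'}$, who holds nothing else. If $z'$ is plain, it holds $R_{z'}$. If it is raised, then $e'_{z'}$ is $Q$, $C_{r'}$, or a link that $z'$ holds. Either way, the envy is not strong. Nothing at $z'$ is wasted, so $\sigma_{z'}\ge t_{r'}$.
- The vertex $r$ has utility $t_{y_1}$, which exceeds $T_r$ for both choices of the favoured endpoint. It therefore strongly envies nobody, and $\sigma_r\ge0$.
- The vertex $r'$ sees at $z'$ the small part of $E_{rr'}$, and in (ii) also $C_{r'}\cup R_{y'_1}$. These weigh at most $T_{r'}$, which is at most its new utility. Also $\sigma_{r'}\ge t_{r'}$. In (ii) this is because $t_{y'_1}-w(R_{y'_1})>T_{r'}-w(R_{y'_1})\ge t_{r'}$.
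- Fact (A) applies to the other bound vertices. For $z$ in (i), the set $C_r$ takes the place of $Q$ at $r'$ and in the waste, and $w(C_r)\le w(Q)$. In (ii), $z$ has utility above $t_z$ by (1).

So the allocation is EFX, and its total surplus is at least $2t_{r'}\ge2\ell_r$ by (C3). Lemma 4 with $A=N\cup\{r\}$ shows that it is a solution. From now on, we assume that there is a third source $r''$.

**Step 2: raised vertices.** Suppose that a raised vertex $y$, with $e=e_y$, satisfies $w(L_e)+w(F_y\setminus e)\ge t_y$. Let $v=h(y)$, and let $\rho\in\{r,r'\}$ be the root of its tree. Replace the bundle of $y$ by $L_e\cup(F_y\setminus e)$, taking edges from sources where necessary. By (C2) and (C4), this bundle is unenvied.

If $v=\rho$, or if $w(S_e)+w(F_v\setminus e)\le t_v$, give $S_e$ to $\rho$ and $Q$ to $y$. Use the standard placement for the rest of $\Gamma$. Facts (A) and (B) apply as before, with the last inequality replacing (A) for a bound $v$. At most $S_e$ is wasted at $y$, so this is a solution.

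Otherwise, make the same change to $y$ in the base orientation, with $\rho$ favoured nowhere. Shift to $v$, give it $S_e\cup(F_v\setminus e)$, and make $C_\rho$ unoriented. Both $y$ and $v$ reach their levels, are unenvied, and have no unoriented edges. The verification in Lemma 7 now shows that Lemma 6 applies with $p=h(v)$.

We may therefore assume that $w(F_y\setminus e_y)<t_y-w(L_{e_y})$ for every raised $y$. In $\pi^0$, this gives
$$\sigma_y>w(L_{e_y})-w(R_y)=t_y-w(S_{e_y})\ge t_y-w(L_{e_y}).$$
Consequently, every raised vertex $y$ satisfies
$$\sigma_y>t_y-t_{h(y)},\qquad\text{and also}\quad\sigma_y>w(Q)\ \text{ if }y\in\{z,z'\}.\tag{2}$$

**Step 3: a source whose loss we can afford.** For a source $j$, let $\delta_j=t_j-w(R_j)$, so that $\sigma_j\ge\delta_j$ in $\pi^0$. Among those of $r,r',r''$ that have no raised child, choose $s$ with the least $\delta_s$. At least $r''$ qualifies. Note that $\delta_s\le t_s\le\max\{t_z,t_{z'}\}$.

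If $r$ has a raised child, then every vertex after $r$ on the path to $z'$ is raised. By (1) and (2), the total surplus on this path, including that of $r$, is at least
$$t_r+\max\{t_{z'}-t_r,\ w(Q)\}\ge\max\{t_{z'},t_z\}\ge\delta_s.$$
The same holds for $r'$. So the trees of $r,r',r''$ each contribute surplus at least $\delta_s$, and Lemma 4 gives
$$\mathrm{waste}(\pi^0)\le W/3-\delta_s.\tag{3}$$
By symmetry, assume that $h(s)=z$. In particular, $s\ne r'$.

**Step 4: dividing $Q$.** Let $Q_1=Z_Q(t_z-t_r)$, which exists by (1). Let $g$ be its last edge, which is a lightest one.

Suppose that $t_{r'}+w(F_{z'}\setminus Q_1)>t_{z'}$. In the base orientation with $r'$ favoured nowhere, shift to both $z$ and $z'$. Give $C_r\cup Q_1\cup(F_z\setminus Q)$ to $z$, and give $C_{r'}\cup(F_{z'}\setminus Q_1)$ to $z'$. Both exceed their levels, are unenvied, and have no unoriented edges. As in Lemma 7, Lemma 6 applies with $p=h(z)$. So assume that
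$$t_{r'}+w(F_{z'}\setminus Q_1)\le t_{z'}.\tag{4}$$

**Step 5: completing the allocation.** Take $\pi^0$ with $s$ favoured everywhere and $r'$ nowhere. Write $e=e_s$, $L=L_e$ and $S=S_e$. Let $D=T_s-t_s$ be the weight that $s$ holds outside $e$. The vertex $s$ is the hub of no source and no raised vertex. So utility $D$ suffices to keep it from strongly envying any other bundle of $\pi^0$.

Let $Y$ be the set of edges at $z$ outside $e$ that lie in $\Gamma\cup\pi^0_{r'}$. Thus $Q\subseteq Y$. Let $X=L$ if $w(S)+D\ge w(L)$, and let $X=S$ otherwise.

Suppose that $w(X)+w(Y)>t_z$. Let $s$ hold $e\setminus X$ in place of $C_s$, so that its utility is at least $\max\{w(L),D\}$. Shift to $z$, and give it $X\cup Y$ and all unallocated edges. We check what the other vertices see at $z$:

- $s$ sees only $X$;
- $r'$ sees $R_{y'_1}$ and at most one unclaimed link, and it holds both $C_{y'_1}$ and $C_{r'}$;
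- any other source sees at most its own remainder;
- fact (A) handles the bound vertices.

So $z$ is unenvied. Also, $z$ sees weight at most $w(L)\le t_z$ at $s$. All surpluses are non-negative, so this is a solution.

We are left with the case $w(X)+w(Y)\le t_z$, which implies
$$w(S)+w(Y)\le t_z.\tag{5}$$
If $s=r$, let $Q_s=Q_1$. Otherwise let $Q_s=\{g\}$ and give $Q_1\setminus\{g\}$ to $r$, which stays unenvied by the choice of $Q_1$. Let $s$ hold $L\cup Q_s$ in place of $C_s$, and give $S$ and all other unallocated edges to $r'$.

Nobody envies $r'$. For $z$ this is (5), for $z'$ it is (4), and for the other vertices the argument for (B) applies. If $w(L)+w(Q_s)\le t_z$, then nobody envies $s$ either. The welfare has dropped by $t_s-w(L)\le\delta_s$, so (3) shows that we have a solution.

Finally, suppose that $w(L)+w(Q_s)>t_z$. Then $X\ne L$, which means that
$$w(S)+D<w(L).\tag{6}$$
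Let $s$ keep only $L\cup Q_s$. For each other source $j$, give $j$ the large part of $E_{sj}$ in place of the small part. Give that small part to $r'$ if $j\ne r'$, and to some source $j_0\notin\{s,r'\}$ if $j=r'$. Give everything else that $s$ held to $r'$. We check that the result is EFX.

- Only $z$ envies $s$. Removing an edge of $L$ leaves weight at most $w(S)+w(Q_s)\le t_z$, by (5). Removing an edge of $Q_s$ leaves at most $t_r+w^-(Q_1)\le t_z$ if $s=r$, and $w(L)\le t_z$ otherwise. So the envy is not strong.
- The vertex $s$ has utility $w(L)>D$, and it sees weight at most $w(S)+D$ at any other source. By (6), it strongly envies nobody.
- A source other than $s,r'$ still holds at least as much of each of its links as $r'$ does.
- At $j_0$, the vertex $r'$ sees the small part of $E_{sr'}$ and further weight at most $t_{r'}$. It holds the large part of $E_{sr'}$ as well as $C_{r'}$.
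- The edges that $s$ gave up are not incident to $z$. Inequality (4) still protects $z'$, and (A) protects the other bound vertices.

Compared with $\pi^0$, only $s$ has lost utility. By (6), its loss is
$$t_s+D-w(L)<t_s-w(S)\le\delta_s.$$
By (3), the allocation is a solution. ∎

### 4.2 Proof of Theorem 3

Set aside the edges of weight zero, and compute the claim system of Lemma 5. If some bound vertex $y$ has $w(F_y^+)>t_y$, apply Lemma 7. Otherwise, Lemma 8 or Lemma 9 applies. In each case we obtain a solution in polynomial time.

Now rotate bundles along envy cycles until none remains, as in [13]. This takes polynomial time. The bundles themselves do not change and no utility decreases, so the allocation remains a solution. Some vertex is now unenvied, and giving it the edges of weight zero completes the proof. ∎

## 5 Discussion

We have shown that EFX costs at most one third of the welfare in a symmetric multigraph, and that the smallest NTOM is asymptotically the worst case. Additional vertices, distinct weights and parallel edges do not increase the worst-case loss. Neither does the requirement that every edge be allocated.

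Both of our lower bounds use self-loops, and we have not determined the optimal fraction for multigraphs without them.

Another direction is to let each good be worth its weight to as many as $k$ agents. Take $k$ agents who share $k-1$ goods of weight $\alpha$, and give each a private good of weight $\alpha-1$. Some agent receives no shared good, so whoever holds one can hold nothing else. As $\alpha$ grows, the fraction that must be wasted approaches $(k-1)/(2k-1)$. Theorem 3 shows that this example is extremal for $k=2$.

**Problem 1.** Suppose that each good is worth its weight to at most $k$ agents and nothing to the others. Is there always an EFX allocation, possibly partial, that wastes at most $\frac{k-1}{2k-1}W$?
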